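# When must the coupling matrices be shared in distributed stochastic saddle point problems?

Claude

*Autonomous unpublished manuscript*

**Abstract—** The method GT-SGDA of Qureshi and Khan solves strongly concave-convex saddle point problems over a network, and it averages the local coupling matrices at every iteration. We determine what this expensive step buys and how long it must run, for undirected networks with spectral gap $\delta$ and locally convex-concave costs. Linear convergence does not require it, even with a step-size $\alpha$ that is independent of the network. Its effect is on the error ball caused by gradient noise of variance $\sigma^2$. Without it, this ball is bounded uniformly over all networks if and only if every convex combination of the admissible coupling matrices has full column rank. In general, the steady-state error can be of order $\alpha^2\sigma^2/\delta$. For Gaussian noise and $\delta/\alpha\to0$, we show that $\frac{1+o(1)}{4\delta}\ln\frac{\alpha}{\delta}$ rounds of matrix averaging are necessary and sufficient, in the worst case, to reduce this error to order $\alpha\sigma^2$. This count does not depend on the number of nodes.

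**Index Terms—** Saddle point problems, gradient tracking, bilinear coupling, steady-state error, communication cost

## I. Introduction and Related Work

Regression, policy evaluation, and constrained optimization all lead to saddle point problems in which the two variables interact through a matrix. When the data are spread over a network, node $i$ knows only its own matrix $P_i$, while the solution depends on the average $\overline P$. In the method **GT-SGDA** of Qureshi and Khan [1], the nodes track both partial gradients and also run consensus on the $P_i$. All other messages are vectors, so the matrices dominate the communication. It is therefore natural to ask:

*What is lost if the matrix consensus is stopped after $t$ rounds, or never started?*

Centralized gradient descent ascent converges linearly on this problem class [3], as can be shown with a Lyapunov function that contains the coupling matrix [4], [5]. Distributed quadratic problems are treated in [6]. The closest work is [2], on the noiseless version of **GT-SGDA**. With matrix consensus, it obtains the complexity $O(\delta^{-4}\log\frac1\epsilon)$ using step-sizes $O(\delta^2)$. Without matrix consensus, it proves exact convergence only for quadratic costs or identical $P_i$.

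Methods for costs that are strongly convex as well as strongly concave appear in [7]. Network-independent step-sizes are known for minimization [8], [9] and, with a different algorithm, for monotone inclusions [10]. The effect of the network on the noise in gradient tracking is studied for minimization in [11], [12]. To our knowledge, no earlier work relates the error ball to the number of matrix rounds.

Our contributions are the following:

(i) With no matrix exchange and a network-independent step-size, the method converges linearly, and it is exact when there is no noise. A tuned step-size gives the complexity $O(\delta^{-1}\log\frac1\epsilon)$.

(ii) A convex hull criterion decides when the error ball stays bounded over all networks.

(iii) We find the worst-case number of matrix rounds that makes the error ball network-independent, including its leading constant.

These results require undirected graphs and convexity at each node, whereas [1], [2] allow balanced directed graphs and assume convexity only of the averages.

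Section II states the problem, Section III motivates the question, and Section IV describes the algorithm. Section V gives the main results and proves the upper bounds. Section VI proves the lower bounds, and Section VII concludes.

**Basic notation:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $s_{\min}(P):=\min_{\|x\|=1}\|Px\|$. We write $J=J_n:=\frac1n\mathbf 1\mathbf 1^\top$. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with the identity. The positive constants $c,C$ may change from line to line, and they are absolute unless stated otherwise.

## II. Problem Formulation

A network of $n$ nodes is to solve

$$\mathbf P:\ \min_{x\in\mathbb R^{p_x}}\max_{y\in\mathbb R^{p_y}}\frac1n\sum_{i=1}^n\big\{g_i(x)+\langle y,P_ix\rangle-h_i(y)\big\}.$$

Let $\overline P:=\frac1n\sum_iP_i$. Let $W=\{w_{il}\}$ be the weight matrix of the network, and let $\Delta:=I-W$.

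**Assumption 1.** *The matrix $W$ is doubly stochastic, symmetric, and positive semidefinite, and $\Delta\succeq\delta(I-J)$ for some $\delta\in(0,1]$.*

**Assumption 2.** *Each $g_i$ is convex, each $h_i$ is $\mu$-strongly convex, and both are $1$-smooth. Moreover, $\|P_i\|\le1$ and $s_{\min}(\overline P)\ge\bar s>0$.*

**Assumption 3.** *Given the past, the oracle error $\xi_i^k\in\mathbb R^{p_x+p_y}$ of node $i$ at iteration $k$ has mean zero and second moment at most $\sigma^2$.*

**Assumption 4.** *The costs are twice continuously differentiable. The $\xi_i^k$ are independent Gaussian vectors whose laws depend only on $i$.*

Semidefiniteness is obtained by replacing $W$ with $(I+W)/2$. The constant $1$ in Assumption 2 is a normalization. That assumption makes the primal function strongly convex, so $\mathbf P$ has a unique saddle point $z^*=(x^*,y^*)$. Assumption 4 is needed only for Theorem 3.

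## III. Motivation

### A. Local cancellation

Take $g_i=0$ and $h_i(y)=y^2/2$ on a ring whose length $n$ is divisible by four. Let each node give weight $1/4$ to each neighbor. Set $P_i=(-1)^i$ on one half of the ring and $P_i=1$ on the other half.

Every local problem is well conditioned, and so is the global one, since $\overline P=1/2$. On the first half, however, neighboring couplings cancel, and almost nothing opposes the noise in $x$. We will see that without matrix exchange the mean-square error per node is at least $c\,n\alpha^2\sigma^2$ for large $n$. With matrix exchange it is $O(\alpha\sigma^2)$.

### B. No common Lyapunov function

One might expect uniform bounds to require a quadratic Lyapunov function shared by all nodes. The right condition turns out to be strictly weaker, as the following family shows.

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with zero sum, let $e_a^\perp$ be their unit normals, and let $u_0,\dots,u_3\in\mathbb R^4$ be orthonormal. Set $Q_a:=u_0e_a^\top+u_a(e_a^\perp)^\top$. Suppose a convex combination $\sum_a\lambda_aQ_a$ annihilates some $x\neq0$. Then $\lambda_a\langle e_a^\perp,x\rangle=0$ for all $a$, so only one weight is nonzero. This is impossible because each $Q_a$ is injective. Hence every convex combination has full column rank.

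On the other hand, a descent ascent step on $\langle y,Q_ax\rangle-\|y\|^2/2$ moves $(e_a,0)$ to $(e_a,\alpha u_0)$. Since $\sum_ae_a=0$, the three resulting changes of any positive definite quadratic form have a positive sum. No such form decreases at all three nodes.

## IV. Algorithm development

Write $z=(x,y)$. At iteration $k$, node $i$ uses its current matrix $P_i^k$ and obtains

$$\widehat b_i^k:=\big(\nabla g_i(x_i^k)+(P_i^k)^\top y_i^k,\ \nabla h_i(y_i^k)-P_i^kx_i^k\big)+\xi_i^k .$$

**Algorithm 1** **GT-SGDA** with $t$ matrix rounds, at node $i$

> **Require:** $z_i^0$, $P_i^0=P_i$, $d_i^0=\widehat b_i^0$, $\alpha>0$
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\quad P_i^{k+1}\leftarrow\sum_lw_{il}P_l^k$ if $k<t$, and $P_i^{k+1}\leftarrow P_i^k$ otherwise
>
> $\quad z_i^{k+1}\leftarrow\sum_lw_{il}(z_l^k-\alpha d_l^k)$
>
> $\quad d_i^{k+1}\leftarrow\sum_lw_{il}(d_l^k+\widehat b_l^{k+1}-\widehat b_l^k)$
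>
> **end for**

The case $t=\infty$ is the method of [1], and $t=0$ is the stochastic version of **GT-GDA-Lite** [2]. Unequal descent and ascent step-sizes reduce to equal ones by rescaling $y$.

Throughout, $t$ is finite unless stated otherwise, and

$$0<\alpha\le\mu/18 .$$

This range is optimal up to a constant, since a single node with cost $xy-\mu y^2/2$ already needs $\alpha<\mu$. We measure the error, and the size of the error ball, by

$$\mathrm{err}_k:=\frac1n\sum_{i=1}^n\mathbb E\|z_i^k-z^*\|^2,\qquad \mathcal E_t:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathrm{err}_k .$$

We denote by $P_i^{(k)}:=\sum_l(W^k)_{il}P_l$ the matrix that node $i$ would hold after $k$ rounds.

## V. Main results and convergence analysis

**Theorem 1.** *Under Assumptions 1–3, let $\theta:=\bar s^2\min\{\alpha\mu,\delta\}$ and $\rho:=\theta\min\{1,\delta^2/\alpha^2\}$. For every $t\ge0$, there is a $C_0$ independent of $k$ such that*

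$$\mathrm{err}_k\le C_0(1-c\rho)^k+\frac{C\alpha^2\sigma^2}{\rho},\qquad \mathcal E_t\le\frac{C\alpha^2\sigma^2}{\theta}.$$

For $\sigma=0$, $t=0$, and $\alpha=\min\{\mu,\delta\}/18$, accuracy $\epsilon$ is thus reached in $O\big(\bar s^{-2}\mu^{-1}(\mu^{-1}+\delta^{-1})\log(C_0/\epsilon)\big)$ iterations. Theorem 1 also gives $\mathcal E_0=O(\alpha\sigma^2)$ when $\delta\ge\alpha$. The next two theorems cover slower networks.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If $s_{\min}(P_i^{(k)})\ge s>0$ for all $i$ and all $k\ge T$, then*

$$\mathcal E_t\le C\Big(\frac{\alpha\sigma^2}{\mu s^8}+\frac{\alpha^2\sigma^2}{s^2}\max\{T-t,0\}\Big).$$

*(b) Fix $\mu$, $\alpha$, $t$, and $\sigma>0$. Let $\mathcal P$ be a nonempty compact set of full column rank matrices of norm at most one. Then $\mathcal E_t$ is bounded over all networks and all problems with $P_i\in\mathcal P$ if and only if every matrix in the convex hull of $\mathcal P$ has full column rank. When this fails, $\mathcal E_t$ is unbounded even with $\bar s$ fixed at a positive value that depends only on $\mathcal P$.*

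By part (a), if $1/\alpha$ rounds would make the matrices well conditioned from then on, those rounds can be skipped.

**Theorem 3.** *Fix $\mu$, $\bar s\le3/4$, and $p_x\le p_y$, and allow all constants to depend on them. For given $\alpha,\delta,\sigma$, let $\mathcal E_t^\star$ be the supremum of $\mathcal E_t$ over all $n$ and all problems satisfying Assumptions 1–4. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon,\delta_\varepsilon>0$ such that, for $\delta\le\min\{\alpha,\delta_\varepsilon\}$ and all $t\ge0$,*

$$c\,\alpha\sigma^2+c_\varepsilon\frac{\alpha^2\sigma^2}{\delta}e^{-(4+\varepsilon)\delta t}\ \le\ \mathcal E_t^\star\ \le\ C\alpha\sigma^2+C_\varepsilon\frac{\alpha^2\sigma^2}{\delta}e^{-(4-\varepsilon)\delta t}.$$

*The lower bound holds even if $s_{\min}(P_i)\ge1/3$ is required for all $i$.*

Consequently, for $\sigma>0$ and any fixed $C'>C$, the least $t$ with $\mathcal E_t^\star\le C'\alpha\sigma^2$ is

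$$t^\star=\frac{1+o(1)}{4\delta}\,\ln\frac\alpha\delta\qquad\text{as }\delta/\alpha\to0 .$$

The mean-square disagreement of the matrices, which is the quantity used in [1], decays like $e^{-2\delta t}$. It would suggest twice as many rounds.

### A. Error dynamics

From now on, $z^k=(x^k,y^k)$ denotes the stacked errors $z_i^k-z^*$, and $P:=\operatorname{diag}(P_i^{(t)})$. Let $b^*$ be the noiseless oracle output at $z^*$ with the matrices $P_i^{(t)}$, and let $b^k:=\widehat b^k-b^*$. These matrices average to $\overline P$, so $Jb^*=0$. By induction, $Jd^k=Jb^k$.

For $k\ge t$ we have

$$b=(\mathbf g+P^\top y,\ \mathbf h-Px)+\xi,\tag{1}$$

where $\mathbf g$ and $\mathbf h$ stack the gradients of $g_i$ and $h_i$ minus their values at the saddle point. Assumption 2 gives

$$\langle x,\mathbf g\rangle\ge\|\mathbf g\|^2,\qquad\langle y,\mathbf h\rangle\ge\mu\|y\|^2,\qquad\|\mathbf h\|\le\|y\|.\tag{2}$$

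We use a primal-dual form of gradient tracking, in the spirit of [9]. Set $a:=z-\alpha b$ and $m:=z-\alpha d$. Since $J(Wa-m)=0$, there is a unique $v$ with $\Delta v=Wa-m$ and $Jv=0$. A superscript $+$ denotes the next iterate.

Algorithm 1 gives $\Delta v^+=-\Delta Wm+W(a-m)=\Delta v+\Delta^2m$. Hence

$$m=Wa-\Delta v,\qquad z^+=Wm,\qquad v^+=v+\Delta m.\tag{3}$$

For $k\ge1$, the state $(z^k,v^k)$ is determined before $\xi^k$ is drawn. We therefore start the analysis at $k=\max\{t,1\}$.

Let $\Phi:=\|z\|^2+\|v\|^2$ and $\dot z:=z^+-z$. By (3),

$$\|a\|^2-\|a-z^+\|^2-\|z^+\|^2=2\langle m,(I-W^2)m\rangle+2\langle v,\Delta m\rangle .$$

Subtracting $\|v^+\|^2-\|v\|^2=2\langle v,\Delta m\rangle+\|\Delta m\|^2$ yields

$$\Phi^+=\|a\|^2+\|v\|^2-\|a-z^+\|^2-\langle m,\Delta(I+3W)m\rangle.\tag{4}$$

### B. Linear convergence

The next two lemmas use the costs only through (1) and (2). Cross terms like those below are familiar from primal-dual analyses [4], [5], [13].

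**Lemma 1.** *Define $V:=\Phi-2\alpha\langle y,Px\rangle$ and*

$$D:=\alpha\|\mathbf g\|^2+\alpha\mu\|y\|^2+\tfrac14\|\dot z\|^2+\langle m,\Delta m\rangle .$$

*Then $|V-\Phi|\le\alpha\Phi$, $\ \langle z,\Delta z\rangle\le8D$, and $\ \mathbb E[V^+-V+D]\le2n\alpha^2\sigma^2$.*

*Proof:* The first claim follows from $\|P\|\le1$, and the second from $z=Wm-\dot z$. For the third, substitute $a=z-\alpha b$ in (4) and use $W\succeq0$:

$$\Phi^+-\Phi\le-2\alpha\langle z^+,b\rangle-\|\dot z\|^2-\langle m,\Delta m\rangle .$$

The coupling contributes the following amount to $\langle z^+,b\rangle$:

$$\langle y,Px^+\rangle-\langle y^+,Px\rangle=\langle2y+\dot y,P\dot x\rangle-\langle y^+,Px^+\rangle+\langle y,Px\rangle .$$

With $u:=(\mathbf g+2P^\top y,\mathbf h)$, it follows that

$$V^+-V\le-2\alpha\big[\langle x,\mathbf g\rangle+\langle y,\mathbf h\rangle+\langle z,\xi\rangle+\langle\dot z,u+\xi\rangle+\langle\dot y,P\dot x\rangle\big]-\|\dot z\|^2-\langle m,\Delta m\rangle .$$

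We bound the last two terms in the bracket by

$$2\alpha|\langle\dot z,u+\xi\rangle|\le\tfrac12\|\dot z\|^2+2\alpha^2\|u+\xi\|^2,\qquad2\alpha|\langle\dot y,P\dot x\rangle|\le\tfrac14\|\dot z\|^2 .$$

Also $\|u\|^2\le2\|\mathbf g\|^2+9\|y\|^2$. Taking expectations and using (2) and $18\alpha\le\mu$ proves the claim. □

**Lemma 2.** *There is a quadratic form $U$ in $(z,v)$, depending only on $W,P,\alpha,\mu,\delta,\bar s$, such that $\Phi/2\le U\le2\Phi$ and*

$$\mathbb E[U^+-U]\le-c\,\mathbb E\big[\theta\|z\|^2+\rho\|v\|^2\big]+2n\alpha^2\sigma^2 .$$

*Proof:* Let $\theta_0:=\min\{\alpha\mu,\delta\}$. Lemma 1 and Assumption 1 give $\|(I-J)z\|^2\le8D/\delta$ and $\|(I-J)m\|^2\le D/\delta$.

First consider $A_1:=-\langle Jy,PJx\rangle$. Put $p:=JPJx$, so that $\|p\|\ge\bar s\|Jx\|$. Since $J\dot z=-\alpha Jb$,

$$A_1^+-A_1=-\alpha\|p\|^2+\alpha\langle\mathbf h-P(I-J)x+\xi_y,p\rangle+\alpha\langle Jy,PJ(\mathbf g+P^\top y+\xi_x)\rangle-\langle J\dot y,PJ\dot x\rangle .$$

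By Young's inequality, the expectation is at most $\mathbb E[-\frac\alpha2\|p\|^2+C\alpha D/\theta_0]$. Moreover, $\theta(\|y\|^2+\|(I-J)x\|^2)\le9D$. Therefore

$$\tfrac{\theta_0}\alpha\,\mathbb E[A_1^+-A_1]\le\mathbb E\big[-\tfrac\theta2\|z\|^2+CD\big].$$

Next consider $A_2:=\langle z,\Delta^\dagger v\rangle$, where $\Delta^\dagger$ is the pseudoinverse. By (3), $\dot z=-\Delta(z+m+v)-\alpha Wb$. Hence

$$A_2^+-A_2=-\|v\|^2-\langle(I-J)(z+m),v\rangle-\alpha\langle Wb,\Delta^\dagger v\rangle+\langle Wm,(I-J)m\rangle .$$

Since $\|b-\xi\|\le2\|z\|$, we obtain

$$\mathbb E[A_2^+-A_2]\le\mathbb E\big[-\tfrac12\|v\|^2+4\alpha^2\delta^{-2}\|z\|^2+CD/\delta\big].$$

Set $U:=V+c_0(\frac{\theta_0}\alpha A_1+\frac\rho{16}A_2)$. We have $\theta_0\le\alpha$, $\rho\le\delta$, and $\rho\alpha^2/\delta^2\le\theta$. The added term is thus at most $2c_0\Phi$ in absolute value, and its expected increment is at most

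$$c_0\,\mathbb E\big[-\tfrac\theta4\|z\|^2-\tfrac\rho{32}\|v\|^2+CD\big].$$

For a small absolute constant $c_0$, Lemma 1 absorbs the term in $D$. □

*Proof of Theorem 1:* Since $\rho\le\theta$, Lemma 2 gives $\mathbb EU^+\le(1-c\rho)\mathbb EU+2n\alpha^2\sigma^2$. Iterating proves the first bound. Averaging Lemma 2 over time proves the second. □

### C. The error ball

For a random sequence $f$ with bounded second moments, define the seminorm

$$\|f\|_{\rm av}^2:=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|f^k\|^2 .$$

Then $n\mathcal E_t=\|z\|_{\rm av}^2$, and Lemma 1 gives

$$\|\mathbf g\|_{\rm av}^2\le2n\alpha\sigma^2,\qquad\|y\|_{\rm av}^2\le2n\alpha\sigma^2/\mu,\qquad\|\Delta^{1/2}x\|_{\rm av}^2\le16n\alpha^2\sigma^2.\tag{5}$$

It remains to control $x$ without using $\delta$. The idea is that, at each frequency, gradient tracking acts like a certain number of consensus rounds.

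**Lemma 3.** *Let $T\ge t$ and $s\in(0,1]$. Let $S$ be the set of nodes $i$ with $s_{\min}(P_i^{(k)})<s$ for some $k\ge T$, and let $x_S$ be the restriction of $x$ to $S$. Then*

$$\mathcal E_t\le C\Big(\frac{\alpha\sigma^2}{\mu s^8}+\frac{\alpha^2\sigma^2(T-t)}{s^2}\Big)+\frac2n\|x_S\|_{\rm av}^2 .$$

*Proof: Step 1 (a reference filter).* For an input sequence $f$, let $Rf$ be the sequence $z$ generated by (3), from zero state, with $a=(1-\alpha)z+\alpha f$. On an eigenspace of $W$ with eigenvalue $w$, the transfer function of $R$ is

$$r(\zeta,w)=\frac{\alpha w^2(\zeta-1)}{(\zeta-w)^2+\alpha w^2(\zeta-1)} .$$

For $w<1$, the denominator is the characteristic polynomial of the recursion. It is positive at $\zeta=\pm1$, and its constant term lies in $[0,1)$, so both roots lie in the open unit disc. For $w=1$, the variable $v$ is absent and the only pole is $1-\alpha$. Thus $R$ is exponentially stable.

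By (4) and convexity, the state of the filter satisfies $\Phi^+\le\Phi-\alpha\|z\|^2+\alpha\|f\|^2$. Hence $\|Rf\|_{\rm av}\le\|f\|_{\rm av}$. For $f=\xi$, the cross term in $\|a\|^2$ has mean zero, so $\alpha\|f\|^2$ may be replaced in expectation by $\alpha^2\|\xi\|^2$. This gives $\|R\xi\|_{\rm av}^2\le n\alpha\sigma^2$.

The true error satisfies $z=R(z-b)$ up to an exponentially decaying term. Up to such terms, (1) therefore gives

$$(I-R)x=-R(\mathbf g+P^\top y+\xi_x),\qquad RPx=(I-R)y+R(\mathbf h+\xi_y).$$

Together with (5), this shows that

$$\|(I-R)x\|_{\rm av}^2+\|RPx\|_{\rm av}^2\le Cn\alpha\sigma^2/\mu.\tag{6}$$

*Step 2 (one frequency).* Fix $\zeta\ne1$ with $|\zeta|=1$, and let $R_\zeta:=r(\zeta,W)$. We claim that every complex vector $x$ satisfies

$$\|x\|^2\le2\|x_S\|^2+\frac C{s^2}\Big(\|R_\zeta Px\|^2+(T-t)\|\Delta^{1/2}x\|^2\Big)+\frac C{s^8}\|(I-R_\zeta)x\|^2.\tag{7}$$

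Put $\omega:=|\zeta-1|$. For $w>0$ we can write $r=1/(1+Z)$, where

$$|Z|=\frac{|\zeta-w|^2}{\alpha w^2\omega}=\frac{(1-w)^2+w\omega^2}{\alpha w^2\omega}.$$

Thus $|r|\ge1/(1+|Z|)$ and $|1-r|\ge\frac12\min\{1,|Z|\}$. For $w=0$ we have $r=0$.

If $\omega\ge\alpha$, then $|1-r|\ge1/2$ for every $w$, and (7) follows.

If $\omega<\alpha$, let $j_0:=(\alpha\omega)^{-1/2}\ge18$ and $j:=\lceil j_0\rceil+2\le2j_0$. Then

$$w^j|Z|\le e^{-j_0(1-w)}j_0^2(1-w)^2+\omega/\alpha\le2,\qquad1-w^j\le\min\{1,2|Z|^{1/2}\}.$$

Consequently, for all $w\in[0,1]$,

$$w^j\le3|r|,\qquad1-w^j\le3|1-r|^{1/2}\le s^2/8+Cs^{-6}|1-r|^2.\tag{8}$$

The matrix $\Pi:=W^{j+T-t}$ is symmetric and stochastic, and

$$P_i^{(T+j)}x_i=(\Pi Px)_i-\sum_l\Pi_{il}P_l^{(t)}(x_l-x_i).$$

For $i\notin S$, the left side has norm at least $s\|x_i\|$. We square, apply Jensen's inequality, and use $\sum_{i,l}\Pi_{il}\|x_l-x_i\|^2=2\langle x,(I-\Pi)x\rangle$. This gives

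$$s^2\|x\|^2\le s^2\|x_S\|^2+2\|\Pi Px\|^2+4\langle x,(I-\Pi)x\rangle .$$

The first part of (8) gives $\|\Pi Px\|\le3\|R_\zeta Px\|$. Next, $I-\Pi\preceq(I-W^j)+(T-t)\Delta$. Applying the second part of (8) and moving $\frac{s^2}2\|x\|^2$ to the left proves (7).

*Step 3 (return to time).* Truncate the sequence $x$ at time $K$ and apply (7) to its Fourier transform. Integrate over $\zeta$, use Parseval's identity, and take expectations. Since $R$ is causal and exponentially stable, the filtered sequences are unchanged before time $K$, and their expected energy after time $K$ is bounded uniformly in $K$. Dividing by $K$ shows that (7) holds with $R$ in place of $R_\zeta$ and $\|\cdot\|_{\rm av}$ in place of $\|\cdot\|$. Now use (5) and (6). □

*Proof of Theorem 2, upper bounds:* For (a), apply Lemma 3 with $\max\{T,t\}$ in place of $T$. The set $S$ is then empty.

For the "if" part of (b), every $P_i^{(k)}$ lies in the convex hull of $\mathcal P$. This hull is compact, so $s_{\min}$ has a positive minimum on it. Hence (a) applies with $T=0$. □

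*Remark:* The original method, with $t=\infty$, satisfies $\mathcal E_\infty\le C\alpha\sigma^2/(\mu\bar s^8)$. To see this, take $P=I\otimes\overline P$. Then (1) acquires a predictable term of norm $O((1-\delta)^k(1+\|z^k\|))$. It changes the drift inequalities of Lemmas 1 and 2 by $O((1-\delta)^k(1+\mathbb E\Phi^k))$. Second moments therefore stay bounded, and the extra term vanishes from all time averages.

### D. The number of matrix rounds

To use Lemma 3 with a nonempty $S$, we need two more facts: the error cannot concentrate on a few nodes, and $S$ shrinks quickly with $t$.

**Lemma 4.** *Under Assumptions 1–4, every node satisfies $\|x_i\|_{\rm av}^2\le Cp_x\alpha^2\sigma^2/\theta$.*

*Proof:* The difference of two trajectories driven by the same noise satisfies (1)–(3) with $\xi=0$. By Lemma 2, it contracts in the norm $U^{1/2}$. Hence the Markov chain $(z^k,v^k)$ converges in the quadratic Wasserstein distance to a unique stationary law.

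Under this law, (3) gives $\Delta\mathbb Em=0$. Thus $\mathbb Ez_i$ is the same at all nodes, and Theorem 1 yields $\|\mathbb Ez_i\|^2\le\mathcal E_t\le C\alpha^2\sigma^2/\theta$.

To bound the stationary variance, start the chain from zero at time $0$, and stack the times $0,\dots,K$. Then (3) reads $z=-\alpha\mathcal Gb$. Here $\mathcal G$ is block Toeplitz and strictly lower triangular, and its blocks are polynomials in $W$. The Jacobian of $z$ with respect to $\xi$ is

$$\mathcal T=-\alpha(I+\alpha\mathcal G\mathcal B)^{-1}\mathcal G,\qquad\mathcal B=\operatorname{diag}(B_0,\dots,B_K),\qquad B_k=\begin{bmatrix}G_k&P^\top\\-P&H_k\end{bmatrix},$$

where $G_k$ and $H_k$ are the block diagonal Hessians along the trajectory.

Let $\Theta$ be the orthogonal involution that reverses time and changes the sign of $y$. Then $\mathcal G^\top=\Theta\mathcal G\Theta$ and $\mathcal B^\top=\Theta\mathcal B'\Theta$, where $\mathcal B':=\operatorname{diag}(B_K,\dots,B_0)$. Therefore

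$$\mathcal T^\top=-\alpha\,\Theta(I+\alpha\mathcal G\mathcal B')^{-1}\mathcal G\,\Theta .$$

Fix a unit vector $e$. By this identity, the gradient of $\langle e,z^K\rangle$ with respect to $\xi$ has the same norm as the response to a unit impulse at time $0$, in the linearized system with its Hessians in reverse order. After the impulse, this system satisfies (1)–(3) without noise, and $\Phi^1\le\alpha^2$ by (4). Summing Lemma 2 over time bounds the squared norm of the response by $C\alpha^2/\theta$.

The Gaussian Poincaré inequality states that $\operatorname{Var}F(\xi)\le\sigma^2\mathbb E\|\nabla F(\xi)\|^2$ when $\xi$ is Gaussian with covariance at most $\sigma^2I$. It gives $\operatorname{Var}\langle e,z^K\rangle\le C\alpha^2\sigma^2/\theta$. Let $K\to\infty$ and sum over the coordinates of $x_i$. □

Below, $\|\phi\|_p^p:=\frac1n\sum_i|\phi_i|^p$. We use the following maximal inequality.

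**Lemma 5.** [15] *If $W$ is symmetric, stochastic, and irreducible, and $1<p<\infty$, then every $\phi\in\mathbb R^n$ satisfies $\big\|\sup_{k\ge0}|W^{2k}\phi|\big\|_p\le\frac p{p-1}\|\phi\|_p$.*

The next lemma adapts to discrete time a differential inequality that is used for diffusions in [14].

**Lemma 6.** *Let $\varepsilon\in(0,1)$ and $\kappa>0$, and let $\delta$ be small enough in terms of $\varepsilon$. If $\phi\in[-1,1]^n$ has mean zero, then the fraction of nodes with $\sup_{k\ge t}|(W^k\phi)_i|>\kappa$ is at most $C_{\varepsilon,\kappa}\,e^{-(4-\varepsilon)\delta t}$.*

*Proof:* Fix a multiple $p$ of four with $p\ge8/\varepsilon$, and let $c_p:=4(1-1/p)\ge4-\varepsilon/2$. The Cauchy–Schwarz inequality for $\int_{u'}^u\tau^{p/2-1}d\tau$ gives the Stroock–Varopoulos inequality

$$p\,(u^{p-1}-u'^{\,p-1})(u-u')\ge c_p(u^{p/2}-u'^{\,p/2})^2 .$$

Let $\psi:=e^{-\tau\Delta}W^k\phi$. Sum this inequality over the edges with weights $w_{il}$, and apply Assumption 1 to $\psi^{p/2}$. We obtain

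$$\tfrac d{d\tau}\|\psi\|_p^p\le-c_p\delta\big(\|\psi\|_p^p-\|\psi\|_{p/2}^p\big).$$

Since $|\psi_i|\le1$, we have $\|\psi\|_{p/2}^p\le\|\psi\|_2^4\le e^{-4\delta k}$. With $N:=\lceil1/\delta\rceil$, integration gives

$$\|e^{-N\Delta}W^k\phi\|_p\le e^{-c_p\delta N/p}\|W^k\phi\|_p+e^{-4\delta k/p}.$$

For $u\in[0,1]$ we have $0\le e^{-Nu}-(1-u)^N\le Nu^2e^{-Nu}\le1/N$. Thus $W^N-e^{-N\Delta}$ has norm at most $\delta$ on $\ell_2$, and it has norm at most $2$ on $\ell_\infty$. By the Riesz–Thorin theorem, its norm on $\ell_p$ is at most $2\delta^{2/p}$.

Put $\beta_l:=\|W^{lN}\phi\|_p$ and $\gamma:=e^{-(4-\varepsilon)\delta N/p}$. Since $1\le\delta N\le2$, we have $\gamma\ge e^{-8/p}$. For small $\delta$,

$$\beta_{l+1}\le\big(e^{-c_p\delta N/p}+2\delta^{2/p}\big)\beta_l+\gamma^l\le e^{-\varepsilon/(4p)}\gamma\beta_l+\gamma^l .$$

Hence $\beta_l\le C_\varepsilon\gamma^l$. Since $W$ is a contraction on $\ell_p$, it follows that $\|W^t\phi\|_p^p\le C_\varepsilon e^{-(4-\varepsilon)\delta t}$ for all $t$. Apply Lemma 5 to $W^t\phi$ and $W^{t+1}\phi$, and then use Markov's inequality. □

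*Proof of Theorem 3, upper bound:* Use Lemma 3 with $T=t$ and $s=\bar s/2$. If $i\in S$, then for some $k\ge t$ an entry of $P_i^{(k)}-\overline P$ exceeds $\bar s/(2\sqrt{p_xp_y})$ in absolute value. Applying Lemma 6 to each entry of $(P_i-\overline P)/2$ gives $|S|/n\le C_\varepsilon e^{-(4-\varepsilon)\delta t}$. Since $\delta\le\alpha$, we have $\theta\ge\bar s^2\mu\delta$, and Lemma 4 completes the proof. □

## VI. Worst-case Examples

All examples use $g_i=0$ and $h_i(y)=\|y\|^2/2$. The noise is independent and Gaussian, with covariance $(\sigma^2/p_x)I$ in $x$ and zero in $y$. The following lemma turns slow, weakly coupled directions into a lower bound.

**Lemma 7.** *Suppose that there are $M$ orthonormal vectors $e\in\mathbb R^{np_x}$, each satisfying $\|\Delta e\|+\alpha\|WPe\|^2\le\eta$, where $0<\eta\le1/32$. Then*

$$\mathcal E_t\ge\frac Mn\cdot\frac{\alpha^2\sigma^2}{256\,p_x\eta}.$$

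*Proof:* The system is linear and stable. Hence $n\mathcal E_t$ equals $\alpha^2\sigma^2/p_x$ times the sum, over an orthonormal basis of vectors $e$, of $\sum_k\|z^k\|^2$. Here $z^k$ is the noiseless solution of (3) started from $a^0=(e,0)$ and $v^0=0$.

For this solution, $m_y^0=y^1=0$, so $V^1=\Phi^1\le1$ by (4). Lemma 1 with $\mu=1$ gives $\Phi^k\le18/17$ and $\sum_{k\ge1}D^k\le1$. Since $m=z^++\Delta m$, it follows that $\sum_k\|m_y^k\|^2\le2/\alpha$.

Now let $e$ be one of the given vectors. We have $\langle e,x^1\rangle\ge1-2\eta$ and, for $k\ge1$,

$$x^{k+1}-x^k=(W^2-I)(x^k-\alpha P^\top y^k)-\Delta Wv_x^k-\alpha P^\top Wm_y^{k-1}.$$

The first two terms together change $\langle e,x^k\rangle$ by at most $4\eta$ per step. By the Cauchy–Schwarz inequality, the third changes it by at most $\sqrt{2\eta k}$ over $k$ steps. Thus

$$\langle e,x^k\rangle\ge1-4\eta k-\sqrt{2\eta k}\ge\tfrac12\qquad\text{for }1\le k\le1/(32\eta).$$

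There are at least $1/(64\eta)$ such $k$, which proves the claim. □

**The ring:** In the example of Section III-A, let $e$ be a normalized sample of a fixed smooth bump supported inside the alternating half. Then $\|\Delta e\|=O(n^{-2})$. For $t=0$ we also have $(WPe)_i=(-1)^i(\Delta e)_i$. Lemma 7 gives $\mathcal E_0\ge c\,n\alpha^2\sigma^2$ for large $n$.

**Proof of Theorem 2(b), "only if":** Suppose a convex combination $Q$ of $Q_1,\dots,Q_A\in\mathcal P$ annihilates a unit vector $u$. Take $L:=\lceil4/s_{\min}(Q_1)\rceil$ clusters of $N$ nodes each, with

$$W=\big((1-\delta)I_L+\delta J_L\big)\otimes J_N,\qquad\delta=N^{-2}.$$

Fill the first cluster with copies of the $Q_a$ whose average is within $A/N$ of $Q$, and give $Q_1$ to all other nodes. Then $\|\overline P-Q_1\|\le2/L$, so $s_{\min}(\overline P)\ge s_{\min}(Q_1)/2$.

In $t$ rounds, the average over the first cluster moves by at most $2\delta t$. Let $e$ equal $u/\sqrt N$ on that cluster and zero elsewhere. Then $\|\Delta e\|\le\delta$ and $\|WPe\|\le A/N+2\delta t$. Lemma 7 applies with $\eta=O(N^{-2})$ and $n=LN$, so $\mathcal E_t$ grows at least linearly in $N$. □

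**Proof of Theorem 3, lower bound:** It suffices to obtain each of the two terms on its own example. We describe scalar couplings. In higher dimensions, multiply them by a fixed matrix with orthonormal columns.

A single node with $P_1=3/4$ gives the term $c\alpha\sigma^2$, by Lemma 7 with $\eta=9\alpha/16$. For the second term, we build a layered network on which $t$ rounds cancel the coupling on one entire layer.

*The network.* Fix a rational $q\in[1/2,1)$, and let $\delta$ be so small that $\nu:=\delta/(1-q)^2\le1/128$. Let $l_0$ be the least integer with $q^{2l_0}\le1/8$, and set

$$\ell:=l_0+\big\lceil\nu(1-q^2)t+2\sqrt{\nu t}\,\big\rceil .$$

Create levels $0,\dots,\ell+t$, with the number of sites on level $l$ proportional to $q^{2l}$. Consider the walk that moves to a uniform site one level up with probability $\nu q^2$, and to a uniform site one level down with probability $\nu$. Otherwise, or if the target level does not exist, it stays in place. Its transition matrix $W_0$ is symmetric. Also $\|I-W_0\|\le4\nu$, so $W_0\succeq0$.

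We check that the spectral gap is at least $\delta$. A vector that is supported on one level and has zero sum is an eigenvector of $I-W_0$, with eigenvalue at least $\nu q^2\ge\delta$. For a nonconstant eigenvector that is constant on levels, the successive differences form an eigenvector, with the same eigenvalue, of a tridiagonal Toeplitz matrix. That matrix has diagonal $\nu(1+q^2)$ and off-diagonals $-\nu$ and $-\nu q^2$. It is similar to the symmetric one with off-diagonals $-\nu q$, so its eigenvalues are at least $\nu(1-q)^2=\delta$.

Place two nodes at every site and let $W:=W_0\otimes J_2$. This matrix satisfies Assumption 1.

*The couplings.* Let $\pi$ be the probability that the walk started on level $\ell$ is on a level at least $l_0$ after $t$ steps. No upward move is blocked during these steps. The level therefore dominates a free walk with mean at least $l_0+2\sqrt{\nu t}$ and variance at most $2\nu t$. By Chebyshev's inequality, $\pi\ge1/2$, so $u:=(1-\pi)/\pi\in[0,1]$.

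Give the coupling $1$ to all nodes below level $l_0$. At every other site, give the two nodes the couplings $(-u,-u)$ if $u\ge1/3$, and $(-1,1-2u)$ otherwise. Then $1/3\le|P_i|\le1$. The levels from $l_0$ upward contain at most $1/8$ of the nodes, so $\overline P\ge3/4$.

*The error.* After $t$ rounds, the average coupling at each site of level $\ell$ is $(1-\pi)-\pi u=0$. The normalized indicator $e$ of such a site therefore satisfies $WPe=0$ and $\|\Delta e\|\le4\nu$. These sites form a fraction at least $(1-q^2)q^{2\ell}$ of all sites. Lemma 7 gives

$$\mathcal E_t\ge c_q\,\frac{\alpha^2\sigma^2}\delta\,q^{2\ell},\qquad2\ell\ln\frac1q\le\frac{2(1+q)\ln(1/q)}{1-q}\,\delta t+C_q\big(1+\sqrt{\delta t}\big).$$

The coefficient of $\delta t$ tends to $4$ as $q\to1$. Choose $q$ so that it is at most $4+\varepsilon/2$, and use $C_q\sqrt{\delta t}\le\frac\varepsilon2\delta t+C_\varepsilon$. □

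## VII. Conclusion

On undirected networks with locally convex-concave costs, the matrix consensus in **GT-SGDA** is not needed for linear convergence. It prevents noise from accumulating in regions where the local couplings cancel. Such regions can arise exactly when the convex hull of the admissible couplings contains a rank-deficient matrix. Under Gaussian noise, removing their effect takes $\frac{1+o(1)}{4\delta}\ln\frac\alpha\delta$ rounds in the worst case.

The lower bounds concern Algorithm 1 and do not apply to all distributed methods. We have not optimized the powers of $\mu$ and $s$. Directed graphs, and Theorem 3 for general noise, remain open.

## References

[1] M. I. Qureshi and U. A. Khan, "A distributed stochastic first-order method for strongly concave-convex saddle point problems," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," arXiv:2202.05812, 2022.

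[3] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *AISTATS*, 2019.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, 2019.

[5] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," arXiv:2410.14592, 2024.

[6] H.-T. Wai, Z. Yang, Z. Wang, and M. Hong, "Multi-agent reinforcement learning via double averaging primal-dual optimization," in *NeurIPS*, 2018.

[7] D. Metelev, A. Rogozin, A. Gasnikov, and D. Kovalev, "Decentralized saddle-point problems with different constants of strong convexity and strong concavity," arXiv:2206.00090, 2022.

[8] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, vol. 67, 2019.

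[9] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Distributed algorithms for composite optimization: Unified framework and convergence analysis," *IEEE Transactions on Signal Processing*, vol. 69, 2021.

[10] M. K. Tam, L. Timms, and L. Zhang, "A decentralised forward-backward-type algorithm with network-independent heterogenous agent step sizes," arXiv:2512.12502, 2025.

[11] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *NeurIPS*, 2021.

[12] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[13] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, 2020.

[14] P. Cattiaux, A. Guillin, and C. Roberto, "Poincaré inequality and the $L^p$ convergence of semi-groups," arXiv:1003.0784, 2010.

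[15] N. Starr, "Operator limit theorems," *Transactions of the American Mathematical Society*, vol. 121, 1966. For the finite-chain statement, see R. Basu, J. Hermon, and Y. Peres, "Characterization of cutoff for reversible Markov chains," *Annals of Probability*, vol. 45, 2017.
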